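# Two-point nonlinear bandits with an announced decision. Lower bounds for forward differences. Convex and strongly convex cases

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stochastic online convex optimization in $\mathbb R^n$ with two function values per step. One is taken at the decision, which the adversary sees before choosing the loss. The other is taken at a probe, which stays secret until the step is over. If the Lipschitz constants of the realizations are bounded in mean square, the factor $n^2$ in the known complexity of forward-difference mirror descent is optimal among all methods, up to logarithms, on every $l_p$ ball with $1\le p\le2$. On the Euclidean ball we also obtain a strongly convex analogue and, for smooth losses, the noise level at which the rate deteriorates. If the realizations are convex and uniformly Lipschitz and the values are exact, the minimax regret over $N$ steps on the Euclidean ball is $\min\{N,\ n\sqrt N,\ n^{5/2}+\sqrt{nN}\}$ up to logarithms. The method that gives the last term is not computationally efficient.

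**Keywords:** gradient-free methods, forward differences, online optimization, two-point bandits, inexact oracle, lower bounds.

## 1. Introduction

This paper asks how far the two-point estimates of [1, Table 2] can be improved. The method of [1] is mirror descent in which the gradient at the decision $x^k$ is replaced by a random forward difference, as in [3]. For non-smooth $M$-Lipschitz losses on an $l_p$ ball of radius $R$, it reaches average regret $\varepsilon$ in $\tilde O(n^2M^2R^2/\varepsilon^2)$ steps. Under $\gamma$-strong convexity it needs $\tilde O(n^2M^2/(\gamma\varepsilon))$ steps. For smooth losses on the Euclidean ball $n^2$ drops to $n$, provided the noise is small. In the non-smooth case, [1] asserts optimality in $\varepsilon$ only.

The extra factor $n$ looks like a defect of the estimator. Duchi et al. [4] noted that a forward difference has second moment of order $n^2$ at a kink, and Shamir [5] removed the factor by using the central difference of [2]. The two-point lower bounds of [4], [6] allow arbitrary pairs of queries, so they cannot distinguish the two estimators. There is, however, a difference in what they require. A central difference needs two concealed points. A forward difference uses the value at the decision itself and conceals only one. It therefore remains available when one measurement must come from a publicly deployed decision.

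We determine what any method can achieve with this feedback, against an adversary who sees the current decision and all earlier probes.

- Under the assumptions of [1], the non-smooth estimates of [1] are optimal in $n$ as well as in $\varepsilon$, up to logarithms. This holds for all $1\le p\le2$ in the convex case, and for $p=2$ and $\gamma R$ a small constant multiple of $M$ in the strongly convex case (Theorem 1).
- For $L$-smooth losses on the Euclidean ball, the restriction $\delta\lesssim\varepsilon M/(LRn)$ that [1] places on the noise is necessary for complexity linear in $n$, up to a logarithm (Theorem 2).
- For convex, uniformly Lipschitz realizations on the Euclidean ball with exact values, the estimate of [1] is optimal up to $N\approx n^3$ and can be beaten afterwards. Up to logarithms, the regret stays at $n^{5/2}$ until $N\approx n^4$ and then grows as $\sqrt{nN}$ (Theorem 3).

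Several ingredients come from earlier work. The rate $n\sqrt N$ is familiar from one-point bandits [7], [8], and our examples with non-convex realizations essentially simulate one-point noise. Hiding a direction by concentration of measure is the idea of [9], [10]; see [11] for recent noise thresholds. Rajaraman and Han [12] mask information behind curvature in one-point bandits. Our method draws on kernel exponential weights [15], on curvature estimation from a single value [16], and on the second-order corrections of [17], [18]. The recent one-point bounds $\tilde O(n^{3/2}\sqrt N)$ [13], [14] concern a concealed decision and are larger than the rates here. The main new steps are Lemma 2, which hides a descent direction behind a convex kink, and Lemma 4, which shows that such a kink repays the variance it creates.

## 2. Mirror descent with forward differences

Let $Q=B_p^n(R)$ with $1\le p\le2$ and $1/p+1/q=1$. Let $Q_{\mu_0}$ be the Euclidean $\mu_0$-neighbourhood of $Q$, where $0<\mu_0\le R$. We write $|\cdot|$ for the Euclidean norm and $c,C$ for positive absolute constants. Step $k=1,\dots,N$ runs as follows.

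- The method announces $x^k\in Q$.
- The adversary, who may randomize and who knows $x^k$ and all earlier steps, chooses $f_k(\cdot,\cdot)$. Put $f_k(x)=E_\xi f_k(x,\xi)$.
- The method privately chooses $y^k\in Q_{\mu_0}$. It receives values $\tilde f_k(x^k,\xi^k)$ and $\tilde f_k(y^k,\xi^k)$ that are within $\delta$ of $f_k(x^k,\xi^k)$ and $f_k(y^k,\xi^k)$. The $\xi^k$ are independent and identically distributed.

The regret, which is $N$ times the pseudo-regret of [1], is
$$\mathrm{Reg}_N=\sum_{k=1}^Nf_k(x^k)-\min_{x\in Q}\sum_{k=1}^Nf_k(x).\tag{1}$$
Let $\mathcal R_N$ be the minimax value of $E\,\mathrm{Reg}_N$, and let $N(\varepsilon)$ be the least $N$ with $\mathcal R_N\le\varepsilon N$. We use the following **conditions** on $Q_{\mu_0}$. The first two are always assumed.

1. Each $f_k(\cdot)$ is convex.
2. Each $f_k(\cdot,\xi)$ is $M(\xi)$-Lipschitz in $l_p$, with $EM(\xi)^2\le M^2$.
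3. Each $f_k(\cdot,\xi)$ is convex and $M$-Lipschitz in $l_p$.
4. $p=2$ and each $f_k(\cdot)$ is $\gamma$-strongly convex.
5. $p=2$ and each $\nabla_xf_k(\cdot,\xi)$ is $L(\xi)$-Lipschitz, with $EL(\xi)^2\le L^2$.

Conditions 1, 2, 4, 5 are those of [1]. Dependence of $f_k$ on $x^k$ is explicit in Section 2 of [1]. Its Section 3 lists only earlier steps, but the analysis needs only that the current direction be secret. Our lower bounds do use the adversary's knowledge of $x^k$. Without it, a method could play one end of a central difference and probe the other.

We recall why the estimates of [1] hold in this protocol. Let $e^k$ be uniform on the unit sphere and put
$$g^k=\frac n\mu\big(\tilde f_k(x^k+\mu e^k,\xi^k)-\tilde f_k(x^k,\xi^k)\big)e^k .$$
Let $f_k^\mu\ge f_k$ be the average of $f_k$ over Euclidean balls of radius $\mu$. The conditional mean $\bar g^k$ of $g^k$ is within Euclidean distance $2\delta\sqrt n/\mu$ of $\nabla f_k^\mu(x^k)$. Put $\kappa=\min\{q,\ln3n\}$. If $E\|g^k\|_q^2\le G^2$, mirror descent with the prox-functions of [1, Example 2] gives
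$$E\,\mathrm{Reg}_N\le CRG\sqrt{\kappa N}+N\sup(f_k^\mu-f_k)+4N\delta R\sqrt n/\mu .\tag{2}$$
The minimizer in (1) depends on the errors $\theta^k=\bar g^k-g^k$. This is handled as in [19], by running an auxiliary descent $z^k$ on the $\theta^k$ and using $E\langle\theta^k,x^k-z^k\rangle=0$.

For $\delta=0$ we have $\|g^k\|_q\le nM(\xi^k)\|e^k\|_p\|e^k\|_q$, so we may take $G^2=C\kappa n^2M^2$. Letting $\mu\to0$, and using the trivial bound $2MRN$, we get
$$\mathcal R_N\le C\kappa MR\min\{N,n\sqrt N\},\qquad \mathcal R_N\le \frac{Cn^2M^2}{\gamma}(1+\ln N)\ \text{ under condition 4}.\tag{3}$$
For the second bound, add $\frac\gamma4|\cdot-x^k|^2$ to the linear losses of both descents, take steps $2/(\gamma k)$, and note that $\gamma R\le M$.

Under condition 5 we may take
$$G^2=C\big(nM^2+n^2\min\{M^2,L^2\mu^2\}+n^2\delta^2/\mu^2\big).$$
Let $\varepsilon\le MR$, $\delta>0$ and $\mu=32\delta R\sqrt n/\varepsilon$. Suppose that
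$$\frac{32\delta R\sqrt n}{\varepsilon}\le\min\Big\{\mu_0,\ \max\Big\{\frac{\varepsilon}{4M},\sqrt{\frac{\varepsilon}{2L}}\Big\}\Big\}.\tag{4}$$
Up to constants, this combines the requirements (5) and (15) of [1]. The last two terms in (2) then total at most $\varepsilon N/2$, so
$$N(\varepsilon)\le\frac{CnM^2R^2}{\varepsilon^2}\Big(1+\min\Big\{n,\frac{\delta^2}{\delta_0^2}\Big\}\Big),\qquad\delta_0=\frac{\varepsilon M}{LRn}.\tag{5}$$

## 3. Lower bounds. Non-smooth, strongly convex and noisy cases

All the constructions use one estimation problem. The density $d_0(t)=\cos^2(\pi t/2)$ on $[-1,1]$ is continuously differentiable on $\mathbb R$. It has Fisher information $\pi^2$ and satisfies $-(\ln d_0)''\ge4$.

Let $u\in[-1,1]^n$ have independent coordinates with density $d_0$. A method observes
$$O_k=\zeta_k-\langle a_k,u\rangle,\qquad |a_k|^2\le A.\tag{6}$$
Let $\mathcal F_k$ be generated by the method's random seed and $O_1,\dots,O_{k-1}$. The vector $a_k$ is $\mathcal F_k$-measurable. Given $\mathcal F_k$ and $u$, the variable $\zeta_k$ has an $\mathcal F_k$-measurable density $d_k$. This density is log-concave, continuously differentiable and compactly supported, with Fisher information at most $\pi^2$. Unless stated otherwise, $d_k=d_0$. Put
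$$m_k=E[u\mid\mathcal F_k],\qquad v_k=u-m_k\in[-2,2]^n .$$

**Lemma 1.** *For every $\mathcal F_k$-measurable $g\ne0$ and every $\tau>0$,*
$$E|v_k|^2\ge\frac{n^2}{\pi^2(n+A(k-1))},\qquad P\big(|\langle g,v_k\rangle|>\tau\big)\le2E\,e^{-2\tau^2/|g|^2}.$$
*In particular, $E|v_k|^2\ge n/20$ when $Ak\le n$.*

*Proof.* The posterior density of $u$ is proportional to $\prod_id_0(u_i)\prod_{j<k}d_j(O_j+\langle a_j,u\rangle)$. It is 4-strongly log-concave. Under a $\lambda$-strongly log-concave law, a 1-Lipschitz function deviates from its mean by more than $\tau$ with probability at most $2e^{-\lambda\tau^2/2}$ [21]. This gives the second bound.

The first bound is the van Trees inequality [20]. The logarithmic gradient of the posterior density is
$$s=\big((d_0'/d_0)(u_i)\big)_{i\le n}+\sum_{j<k}a_j\,(d_j'/d_j)(\zeta_j).$$
Integration by parts gives $E\langle v_k,s\rangle=-n$. The summands of $s$ are martingale differences, so $E|s|^2\le\pi^2(n+A(k-1))$. Now apply the Cauchy–Schwarz inequality. □

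The posterior depends only on the earlier $a_j,d_j,O_j$, so the adversary can compute $m_k$. In the constructions below the value at $x^k$ is zero, and all information comes from the probe. From now on we write $e=y^k-x^k$. If an answer is uninformative, for example when $e=0$, we set $a_k=0$ and give the method $O_k=\zeta_k$.

To treat all $p$ at once, put $\|x\|=\frac1n\|x\|_1$. The map $x\mapsto Rn^{-1/p}x$ sends the cube $[-1,1]^n$ into $Q$. If $f$ is 1-Lipschitz in $\|\cdot\|$, then $MRf(n^{1/p}x/R)$ is $M$-Lipschitz in $l_p$. It is therefore enough to construct losses on $\mathbb R^n$ that are $O(1)$-Lipschitz in $\|\cdot\|$, and to compare with the point $u$. We call these *normalized units*.

**Example 1 (linear losses).** We reprove the bound of [4] with bounded gradients. Let $\omega_k$ be independent vectors distributed as $u$. Put $\beta=\min\{1,\sqrt{n/N}\}$ and
$$f_k(y)=\tfrac1n\langle\omega_k-\beta v_k,\,y-x^k\rangle .$$
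The answer is equivalent to (6) with $a_k=\beta e/|e|$ and $\zeta_k=\langle\omega_k,e\rangle/|e|$. The density of $\zeta_k$ is log-concave by convolution. Its Fisher information is at most $\pi^2$ by Stam's inequality $1/I(X+Y)\ge1/I(X)+1/I(Y)$ [22]. Lemma 1 gives $E[f_k(x^k)-f_k(u)]=\beta E|v_k|^2/n\ge\beta/20$. Hence deterministic linear losses force
$$\mathcal R_N\ge cMR\min\{N,\sqrt{nN}\}.\tag{7}$$
□

To gain another factor $\sqrt n$, we put a kink of random height at $x^k$. With convex losses there are two obstacles. A kink raises the loss of the comparator, so it must be removed in the direction of $u$ without revealing that direction. Also, for $p<2$ a probe along a coordinate axis must be no more informative than a dense probe. Lemma 2 overcomes both obstacles.

Let $\nu$ be the norm with unit ball $\{t:\frac1n\sum_i\sqrt{1+t_i^2}\le2\}$. It is smooth away from zero. Since $\sqrt{1+t^2}\le1+|t|$, we have $\nu\le\|\cdot\|$, and hence $|\nabla\nu|^2\le1/n$. For $e\ne0$ put
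$$t_i=\frac{e_i}{\nu(e)},\qquad\chi(t)=\frac t{\sqrt{1+t^2}},\qquad H(e)=\nu(e)\Big(2+\zeta-\frac\beta n\sum_iv_i\chi(t_i)\Big),$$
and put $H(0)=0$.

**Lemma 2.** *Let $n\ge2$, $|\zeta|\le1$, $v\in[-2,2]^n$, $0<\beta\le1/14$ and $\tau>0$. There is a sublinear function $h$, 4-Lipschitz in $\|\cdot\|$, such that*
$$h(e)=H(e)\ \text{ if }\ |\langle\nabla\nu(e),v\rangle|\le\tau,\qquad h(v)\le4\tau-\frac\beta{512}\Big(\frac{|v|^2}n\Big)^4 .$$

*Proof.* We first show that $H$ is convex. We have $|\chi''(t)|\le3(1+t^2)^{-3/2}$ and $|\beta v_i|\le1/7$. Therefore
$$\psi_i(t)=\tfrac37\sqrt{1+t^2}-\beta v_i\chi(t)$$
is convex. Since $\chi-t\chi'=\chi^3$, we also have $\psi_i-t\psi_i'\ge-1/7$. Consequently
$$\Psi(\lambda,e)=\frac\lambda7+\frac1n\sum_i\lambda\psi_i(e_i/\lambda),$$
extended by continuity to $\lambda=0$, is jointly convex and non-decreasing in $\lambda\ge0$. Thus $H(e)=\Psi(\nu(e),e)+(1+\zeta)\nu(e)$ is convex. It is positively homogeneous and at most $4\|e\|$, so it is 4-Lipschitz.

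Define
$$h(e)=\sup\big\{\langle\nabla H(z),e\rangle:\ z\ne0,\ |\langle\nabla\nu(z),v\rangle|\le\tau\big\}.$$
Admissible $z$ exist, because the odd continuous function $\langle\nabla\nu(z),v\rangle$ has a zero on the sphere. The function $h$ is sublinear and 4-Lipschitz, and $h\le H$. By Euler's identity, $h(e)=H(e)$ when $e$ is admissible.

Now let $t=z/\nu(z)$ and $s_i=\sqrt{1+t_i^2}$, so that $\frac1n\sum s_i=2$. Differentiation gives
$$\langle\nabla H(z),v\rangle=\langle\nabla\nu(z),v\rangle\Big(2+\zeta-\frac\beta n\sum_iv_i\chi(t_i)^3\Big)-\frac\beta n\sum_i\frac{v_i^2}{s_i^3}.$$
For admissible $z$ the first term is at most $4\tau$. By Hölder's inequality and $|v_i|\le2$,
$$\frac1n\sum_i\frac{v_i^2}{s_i^3}\ge\frac18\Big(\frac1n\sum_i|v_i|^{1/2}\Big)^4\ge\frac1{512}\Big(\frac{|v|^2}n\Big)^4 .$$
□

We shall twice use the following coupling. In an *ideal game* the answers always have the form (6). They agree with the real answers except at certain *exceptional* steps. The real adversary follows the ideal game up to and including the first exceptional step, and uses zero losses afterwards.

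Suppose that $f_k(x^k)-f_k(u)\ge r_k$ in the ideal game, with $|r_k|\le b$. Let $P_{\rm ex}$ be the probability that the ideal game has an exceptional step. Then in the real game
$$E[f_k(x^k)-f_k(u)]\ge Er_k-bP_{\rm ex}.\tag{8}$$

**Lemma 3.** *There are absolute constants $n_0,c_0>0$ with the following property. Let $n\ge n_0$ and $K\le c_0n^3/\ln n$. In normalized units, there is a randomized adversary whose losses are convex, 8-Lipschitz and independent of $\xi$, such that for every method and every $k\le K$,*
$$E[f_k(x^k)-f_k(u)]\ge c\min\{1,n/\sqrt K\}.$$

*Proof.* Put $\beta=\min\{1/14,n/\sqrt K\}$ and $\tau=\sqrt{2\ln n/n}$. The adversary draws independent $\zeta_k$ with density $d_0$. Let $H_k,h_k$ be given by Lemma 2 with $\zeta=\zeta_k$ and $v=v_k$. Put
$$f_k(y)=h_k(y-x^k)+\tfrac4n\langle\sigma_k,y-x^k\rangle,\qquad\sigma_k=\operatorname{sign}(x^k-m_k).$$
By subadditivity, $h_k(u-x^k)\le h_k(v_k)+4\|x^k-m_k\|$. The linear term cancels the last summand, so
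$$f_k(x^k)-f_k(u)\ge r_k:=\frac\beta{512}\Big(\frac{|v_k|^2}n\Big)^4-4\tau-\frac4n\langle\sigma_k,v_k\rangle,\qquad|r_k|\le13 .$$

In the ideal game the oracle answers with $H_k$ in place of $h_k$. This answer is equivalent to (6) with $(a_k)_i=\beta\chi(t_i)/n$. Hence $A=\beta^2/n$ and $AK\le n$. We have $E\langle\sigma_k,v_k\rangle=0$, so Lemma 1 and Jensen's inequality give
$$Er_k\ge c_1\beta-4\tau,\qquad c_1=\frac1{512\cdot20^4}.$$

Call a step exceptional if $e\ne0$ and $|\langle\nabla\nu(e),v_k\rangle|>\tau$. Lemma 1 gives $P_{\rm ex}\le2Ke^{-2n\tau^2}\le2/n$. For small $c_0$ and large $n_0$ we have $4\tau+26/n\le c_1\beta/2$. The claim now follows from (8). □

Take $K=\min\{N,\lfloor c_0n^3/\ln n\rfloor\}$ and use zero losses after step $K$. For every $p\in[1,2]$, deterministic losses satisfying condition 3 then force
$$\mathcal R_N\ge cMR\min\Big\{N,\ n\sqrt N,\ \frac{n^{5/2}}{\sqrt{\ln3n}}\Big\}.\tag{9}$$
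For $n<n_0$ this already follows from (7).

Under condition 2 the third term can be removed by making the kinks rare and steep. Let $n\ge n_0$ and $N>n^2$. Put $K=n^2$ and $\lambda=K/N$, and let $\xi^k$ be Bernoulli with mean $\lambda$. Call a step active if $\xi^k=1$. Set
$$f_k(y,\xi)=\xi\lambda^{-1/2}F_k(y).$$
Here $F_k$ is the loss that the adversary of Lemma 3 would use next, given the earlier active steps and the decision $x^k$. After $K$ active steps put $F_k=0$. The realizations are convex, and $EM(\xi)^2\le64$.

Since $\xi^k$ is independent of $(x^k,F_k,u)$,
$$E\,\mathrm{Reg}_N\ge\lambda^{-1/2}E\sum_k\xi^k\big(F_k(x^k)-F_k(u)\big).$$
Condition on all the $\xi^k$. The active steps then form a play of the game in Lemma 3, and each of the first $K$ contributes at least $c$. Their total number $X$ has mean $K$ and variance at most $K$. Hence $E\min\{X,K\}=K-\frac12E|X-K|\ge K/2$. Combining this with (9) for $N\le n^2$, and with (7) for $n<n_0$, we obtain
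$$\mathcal R_N\ge cMR\min\{N,n\sqrt N\}.\tag{10}$$

We turn to strong convexity, in the original units. Let $p=2$, $\gamma R\le M/6$ and $u_*=Ru/\sqrt n$. Let $\xi$ have density $d_0$, and take
$$f_k(y,\xi)=\frac\gamma2\big(|y-u_*|^2-|x^k-u_*|^2\big)+\frac M2\,\xi\,|y-x^k| .$$
Conditions 1, 2, 4 hold. The answers have the form (6) with $A=4\gamma^2R^2/(nM^2)$. The expected regret against $u_*$ at step $k$ is at least $\gamma R^2E|v_k|^2/(2n)$. Summing the bound of Lemma 1 gives
$$\mathcal R_N\ge\frac{n^2M^2}{8\pi^2\gamma}\ln\Big(1+\frac{4\gamma^2R^2N}{n^2M^2}\Big).\tag{11}$$

The factor $n^2$ also persists for deterministic losses. Scale the losses of Lemma 3, with $K=\min\{N,n^2\}$, to be $M/2$-Lipschitz. Add to each the known function $\frac\gamma2|y-x^k|^2$. This lowers the one-step regret, which was at least $cMR$, by at most $2\gamma R^2$. After step $K$ use $\frac\gamma2|y-u_*|^2$. If $n\ge n_0$ and $\gamma R\le c_2M$ for a small absolute constant $c_2$, the expected regret is at least $cMR\min\{N,n^2\}$.

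Together with (3), these bounds prove the following.

**Theorem 1.** *Let $\delta=0$.*

*(a) Under conditions 1, 2, for all $1\le p\le2$ and all $n,N$,*
$$cMR\min\{N,n\sqrt N\}\le\mathcal R_N\le C\kappa MR\min\{N,n\sqrt N\}.$$
*The lower bound holds even if all realizations are required to be convex.*

*(b) Under conditions 1, 2, 4 with $\gamma R\le M/6$,*
$$\frac{n^2M^2}{8\pi^2\gamma}\ln\Big(1+\frac{4\gamma^2R^2N}{n^2M^2}\Big)\le\mathcal R_N\le\frac{Cn^2M^2}\gamma(1+\ln N).$$
*If $n\ge n_0$ and $\gamma R\le c_2M$, deterministic strongly convex $M$-Lipschitz losses already force expected regret $cMR\min\{N,n^2\}$.*

It remains to consider smooth losses with noise. Small probes are now hidden by the oracle error, and large probes by random curvature. Rescale so that $p=2$ and $M=R=1$. Let $\varepsilon\le1/88$ and put
$$\beta=22\varepsilon,\qquad \ell=\ln\frac n\varepsilon,\qquad r_0=\frac{\delta\sqrt n}{\beta\sqrt\ell},\qquad\omega(r)=\int_0^r\min\{Lt,1\}\,dt .$$
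With $\xi$ of density $d_0$, take
$$f_k(y,\xi)=-\frac\beta{\sqrt n}\langle v_k,y-x^k\rangle+\frac\xi2\,\omega(|y-x^k|).\tag{12}$$
The mean is linear, and each realization is 1-Lipschitz with an $L$-Lipschitz gradient.

The ideal oracle omits the linear term whenever $|e|\le r_0$. The real oracle does so whenever $|e|\le r_0$ and that term is at most $\delta$ in absolute value. Since $\omega(r)\ge\frac r2\min\{Lr,1\}$, the ideal answers have the form (6) with
$$A=\frac{16\beta^2}{n\min\{Lr_0,1\}^2}.$$
Suppose that $AN\le n$. Then $N\le n^2/(16\beta^2)$, and Lemma 1 gives $P_{\rm ex}\le2Ne^{-2\ell}\le1/3200$. The one-step regret against $u/\sqrt n$ is at most $4\beta$ in absolute value. In the ideal game its mean is $\beta E|v_k|^2/n\ge\beta/20$. By (8), the real average regret has mean at least $\beta/21>\varepsilon$.

Thus $N(\varepsilon)>n/A$. Combining this with (7) and (5), and undoing the scaling, gives the next theorem.

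**Theorem 2.** *Assume conditions 1, 2, 5, and let $\varepsilon\le cMR$, $\delta>0$ and $\delta_0=\varepsilon M/(LRn)$. Then*
$$N(\varepsilon)\ge\frac{cnM^2R^2}{\varepsilon^2}\Big(1+\min\Big\{n,\ \frac{\delta^2}{\delta_0^2\ln(nMR/\varepsilon)}\Big\}\Big).$$
*Whenever (4) holds, forward-difference mirror descent attains this bound up to the logarithm.*

Formulas (10) and (15) of [1] require $\delta\lesssim\delta_0$. Theorem 2 shows that no method in this protocol can avoid that requirement by more than a logarithmic factor while keeping the complexity $nM^2R^2/\varepsilon^2$.

**Example 2 (bounded non-convex realizations).** In (12) take $\omega(r)=r$, an exact oracle, and $\beta=\min\{1/4,n/(2\sqrt N)\}$. Then $A=4\beta^2/n$, and the regret is at least $c\min\{N,n\sqrt N\}$ for all $N$. So the rate $n\sqrt N$ persists if the realizations are uniformly Lipschitz but not convex. By (10), it also persists if they are convex but not uniformly Lipschitz. □

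## 4. Convex uniformly Lipschitz realizations. The plateau $n^{5/2}$

We now show that, under condition 3, the term $n^{5/2}$ in (9) is sharp up to logarithms. Let $p=2$ and $\delta=0$. In this section $Q$ may be any compact convex set. Rescale so that $M=1$ and $Q$ has diameter 1.

Extend each realization to a convex 1-Lipschitz function on $\mathbb R^n$. For the moment, allow probes anywhere. Let $U\subset Q$ be a $1/N$-net with $2\le|U|\le(3N)^n$. All vectors and matrices below live in the linear span of $U-U$.

The method keeps positive weights $W_k(u)$ on $U$, starting from $W_1\equiv1$. Write $E_W$ for averaging over $u\in U$ with the normalized weights. At step $k$ it computes
$$x^k=E_Wu,\qquad v=u-x^k,\qquad\Sigma=E_Wvv^{\mathsf T},\qquad S=\big(I+(n\Sigma)^{-1}\big)^{-1}\preceq I .$$
It draws a standard Gaussian vector $Z$, puts $Y=S^{1/2}Z$, and probes $x^k+\mu Y$. This reveals
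$$\varphi(Y)=\frac{f_k(x^k+\mu Y,\xi^k)-f_k(x^k,\xi^k)}{\mu}.$$
The function $\varphi$ is convex and 1-Lipschitz, and $\varphi(0)=0$.

For $v\ne0$ define
$$\rho=|S^{-1/2}v|,\qquad\hat a=S^{-1/2}v/\rho,\qquad t=\langle\hat a,Z\rangle .$$
For $v=0$ put $\rho=t=0$. Since $|v|\le1$,
$$E_W\rho^2=\operatorname{tr}(S^{-1}\Sigma)\le\operatorname{tr}\Sigma+1\le2.\tag{13}$$
Let
$$\alpha(t)=\frac1{1+t^2},\qquad T(t)=1+\frac{t\alpha(t)-\alpha'(t)}2=1+\frac{t(3+t^2)}{2(1+t^2)^2}.$$
Then $\frac14\le T\le\frac74$, $|T'|\le\frac32$ and $E_ZT(t)=1$. The loss of $u$ relative to $x^k$ is estimated by
$$\hat f(u)=\rho\,\varphi(Y)\big(tT(t)-T'(t)\big).$$

Put $w=E_Z\varphi(Y)$, which is non-negative by Jensen's inequality. This number measures the kink, and the second moment of $\hat f(u)$ is at most $C\rho^2(1+w^2)$. The next lemma shows that a large kink also raises the average estimated loss.

**Lemma 4.** *For every realization,*
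$$E_Z\hat f(u)\le f_k(u,\xi^k)-f_k(x^k,\xi^k)+4\mu\sqrt n,\qquad E_WE_Z\hat f(u)\ge\frac{w^2}{9n^{3/2}} .$$

*Proof.* Gaussian integration by parts gives $E_Z\hat f(u)=E_Z[T(t)\langle\nabla\varphi(Y),v\rangle]$. By convexity and the Lipschitz property,
$$\langle\nabla\varphi(Y),v\rangle\le\mu\big(\varphi(Y+v/\mu)-\varphi(Y)\big)\le\mu\varphi(v/\mu)+2\mu|Y| .$$
Multiply by $T$ and take expectations, using $E|Y|\le\sqrt n$. This proves the first inequality.

Both sides of the second inequality are continuous under uniform approximation of $\varphi$. We may therefore assume that $\varphi$ is smooth with bounded derivatives. Let $G=\nabla^2\varphi(Y)\succeq0$. For a vector $b$ and a smooth function $g(Z)$ of polynomial growth, integration by parts in the direction $a=S^{-1/2}b$ gives
$$E_Z\big[g\,\langle b,Gb\rangle\big]=E_Z\big[\langle\nabla\varphi(Y),b\rangle\big(g\,\langle a,Z\rangle-\partial_ag\big)\big].\tag{14}$$
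Apply this with $b=v$ and $g=\alpha(t)$. Since $E_Wv=0$, the constant term of $T$ contributes nothing, and
$$\Gamma:=E_WE_Z\hat f(u)=E_WE_Z\frac{\alpha(t)\langle v,Gv\rangle}{2\rho}.$$
Terms with $v=0$ are omitted here and below.

Let $B=S\Sigma^{-1}=n(I+n\Sigma)^{-1}\preceq nI$, and from now on take $b=Bv$. Then $E_Wbv^{\mathsf T}=S$. By convexity,
$$w\le E_Z\langle\nabla\varphi(Y),Y\rangle=E_Z\operatorname{tr}(GS)=E_WE_Z\langle v,Gb\rangle .$$
The Cauchy–Schwarz inequality for the form $G$ gives
$$w^2\le2\Gamma J,\qquad J=E_WE_Z\big[\rho(1+t^2)\langle b,Gb\rangle\big].\tag{15}$$

To bound $J$, apply (14) with $g=1+t^2$ and $a=S^{-1/2}b$. This gives $J=E_Z\langle\nabla\varphi(Y),V\rangle$, where
$$V=E_W\Big[\rho\,b\,\Big(2\langle a,Z\rangle+\langle\hat a\otimes\hat a\otimes a,\mathrm{He}_3(Z)\rangle\Big)\Big]$$
and $\mathrm{He}_3(Z)_{ijl}=Z_iZ_jZ_l-\delta_{ij}Z_l-\delta_{il}Z_j-\delta_{jl}Z_i$. This Hermite tensor is orthogonal to linear functions of $Z$. It satisfies $E\langle X,\mathrm{He}_3\rangle^2\le6|X|^2$ for every tensor $X$, in the Frobenius norm. Therefore
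$$E_Z|V|^2\le4\big|E_W[\rho\,b\otimes a]\big|^2+6\big|E_W[\rho\,b\otimes\hat a\otimes\hat a\otimes a]\big|^2 .$$

The matrices $S,\Sigma,B$ commute, so $E_Waa^{\mathsf T}=B\preceq nI$. Hence $|E_W[Xa]|^2\le nE_WX^2$ for every scalar function $X(u)$. Apply this to each coordinate of the remaining tensor factors. Using $|b|\le n$ and (13), we get
$$E_Z|V|^2\le10n\,E_W[\rho^2|b|^2]\le20n^3 .$$
Since $|\nabla\varphi|\le1$, it follows that $J\le\sqrt{20}\,n^{3/2}$. Substituting into (15) finishes the proof. □

Inequality (13) controls $\rho$ only on average, so individual estimates can be very large. We therefore use a quadratic update in place of an exponential one.

**Lemma 5.** *Let $K_0\ge1$ and $\Lambda=520K_0^2$. Let $z,\bar z$ be random variables with $|z|\le\bar z$ and $E\bar z^4\le K_0(E\bar z^2)^2<\infty$. Then $F=1+z+\Lambda\bar z^2$ is positive, and*
$$E[1/F]\le1-\min\{Ez,1/\Lambda\}.$$

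*Proof.* We have $F-1\ge\Lambda\bar z^2/2-1/(2\Lambda)$. In particular, $F\ge1/2$ and $1/F\le1+1/\Lambda$. Put $\sigma^2=E\bar z^2$.

Suppose that $\sigma^2\le1/(8\Lambda K_0)$. Then
$$\frac1F=1-(F-1)+\frac{(F-1)^2}F\le1-z-\Lambda\bar z^2+4\bar z^2+4\Lambda^2\bar z^4 .$$
The last three terms have total expectation at most $(4-\Lambda/2)\sigma^2\le0$.

Otherwise, the Paley–Zygmund inequality gives $\bar z^2\ge\sigma^2/2$ with probability at least $1/(4K_0)$. On this event $F-1\ge1/(64K_0)$, so $1/F\le1-1/(65K_0)$. Thus
$$E[1/F]\le1+\frac1\Lambda-\frac1{260K_0^2}=1-\frac1\Lambda .$$
□

For a step size $\eta>0$ put
$$z(u)=-\eta\hat f(u),\qquad\bar z(u)=2\eta\rho(1+|\varphi(Y)|)(1+|t|)\ge|z(u)| .$$
Since $S\preceq I$, the variable $\varphi(Y)$ is a 1-Lipschitz function of $Z$. Gaussian concentration gives $E_Z(1+|\varphi(Y)|)^8\le C(1+w)^8$. Consequently
$$E_Z\bar z^2\ge4\eta^2\rho^2(1+w)^2,\qquad E_Z\bar z^4\le C\eta^4\rho^4(1+w)^4 .$$
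So Lemma 5 applies, for each realization, with absolute constants $K_0$ and $\Lambda$. The update is
$$W_{k+1}(u)=W_k(u)F_k(u),\qquad F_k(u)=1+z(u)+\Lambda\bar z(u)^2 .$$

By (13) and the second inequality of Lemma 4,
$$E_WE_ZF_k\le1-\frac{\eta w^2}{9n^{3/2}}+C_1\eta^2(1+w^2)\le1+C_1\eta^2,$$
provided that $\eta\le cn^{-3/2}$. At this point the kink has paid for its own variance. Iterating,
$$E\sum_{u\in U}W_{N+1}(u)\le|U|\,e^{C_1\eta^2N}.\tag{16}$$

Assume also that $\eta\le1/\Lambda$. Since $f_k(x^k,\xi)-f_k(u,\xi)\le1$, the first inequality of Lemma 4 and Lemma 5 give
$$E_Z[1/F_k(u)]\le1-\eta\big(f_k(x^k,\xi^k)-f_k(u,\xi^k)-4\mu\sqrt n\big).$$
Average over $\xi^k$, use $1-s\le e^{-s}$, and iterate. With
$$\Delta(u)=\sum_k\big(f_k(x^k)-f_k(u)\big)-4\mu\sqrt nN,$$
we obtain
$$E\sum_{u\in U}\frac{e^{\eta\Delta(u)}}{W_{N+1}(u)}\le|U| .\tag{17}$$
The product of the sums in (16) and (17) is at least $e^{\eta\max_U\Delta}$. Taking logarithms and applying Jensen's inequality gives
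$$E\max_U\Delta\le\frac{2\ln|U|}\eta+C_1\eta N .$$

Choose
$$\eta=\min\Big\{cn^{-3/2},\sqrt{n\ln(3N)/N}\Big\},\qquad\mu=\frac{\min\{1,\mu_0\}}{4N\sqrt n}.$$
Passing from $U$ to $Q$ costs at most 1, and so does the term $4\mu\sqrt nN$. By Markov's inequality, some probe leaves $Q_{\mu_0}$ with probability at most $1/(16N)$. If a probe would leave it, the actual method continues arbitrarily. Since $|\mathrm{Reg}_N|\le N$, this changes the expected regret by less than 1. In the original units, for any $Q$ of diameter $D$,
$$E\,\mathrm{Reg}_N\le CMD\Big(n^{5/2}\ln3N+\sqrt{nN\ln3N}\Big).\tag{18}$$

Inequalities (3), (7), (9) and (18) prove the main result.

**Theorem 3.** *Let $Q=B_2^n(R)$ and $\delta=0$, and assume condition 3. Put*
$$\Phi(n,N)=\min\big\{N,\ n\sqrt N,\ n^{5/2}+\sqrt{nN}\big\}.$$
*Then, for all $n$ and $N$,*
$$\frac{c\,\Phi(n,N)}{\sqrt{\ln3n}}\le\frac{\mathcal R_N}{MR}\le C\,\Phi(n,N)\ln3N .$$
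*The lower bound uses only deterministic losses, and it holds on $B_p^n(R)$ for every $1\le p\le2$.*

Table 1 compares the regimes on the Euclidean ball with $M=R=1$ and $\delta=0$. Logarithmic factors are omitted.

*Table 1*

| Minimax regret | $N\le n^2$ | $n^2\le N\le n^3$ | $n^3\le N\le n^4$ | $N\ge n^4$ |
|---|---|---|---|---|
| Forward differences, conditions 1, 2 (Theorem 1) | $N$ | $n\sqrt N$ | $n\sqrt N$ | $n\sqrt N$ |
| Forward differences, condition 3 (Theorem 3) | $N$ | $n\sqrt N$ | $n^{5/2}$ | $\sqrt{nN}$ |
| Two secret probes, condition 3 [4], [5] | $\min\{N,\sqrt{nN}\}$ | $\sqrt{nN}$ | $\sqrt{nN}$ | $\sqrt{nN}$ |

## 5. Conclusion

When the adversary sees the decision and earlier probes, and one of the two values must be taken at the decision, the non-smooth estimates of [1] and its noise restriction for smooth losses are sharp up to logarithms, in the ranges given by Theorems 1 and 2. For convex uniformly Lipschitz realizations on the Euclidean ball with exact values, this restriction on the feedback costs only an additive term of order $n^{5/2}$, again up to logarithms.

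Two questions remain open. The method of Section 4 stores exponentially many weights, and we do not know a polynomial-time method satisfying (18). We also have no matching upper bound under condition 3 for $p<2$ and $N\gg n^3$.
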